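\documentclass[11pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\K{\mathbb K}
\def\Q{\mathbb Q}
\def\Z{\mathbb Z}
\def\g{\mathfrak g}
\def\F{\mathcal F}

\title[Topological chaos without braids]{Topological chaos without braids: linear reaction mechanisms and three obstacles in space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Three rods stirring a planar fluid can force chaos because their trajectories form braids. Points in $\R^d$ with $d\ge 3$ do not braid. We prove that three of them force chaos nevertheless, if the response to their motion is a linear reaction mechanism. More precisely, for every complete smooth Ehresmann connection on the Fadell--Neuwirth bundle with one robot and at least three obstacles there is a periodic motion of one obstacle, depending on the connection, whose period map has a compact invariant set of positive topological entropy. For $d=3$ this set is hyperbolic, and for real-analytic connections the motion can have arbitrarily small amplitude. Two obstacles do not suffice. Chaos is also forced by three or more sufficiently small balls in a bounded container, for every smooth mechanism which is affine or has no drift; this includes Stokes flow. The role of the braid group is taken by the higher homotopy groups of a wedge of two spheres.
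\end{abstract}

\maketitle

\section{Periodic motions of obstacles and chaotic reactions}

\subsection{} A robot which cannot predict the obstacles around it has to choose its velocity from what it currently measures. Farber, Kurz and Pillin \cite{FKP} formalised such a rule as {\it an infinitesimal reaction mechanism} on a fibration of configuration spaces $p:E\to B$. They integrated several mechanisms for one robot and one obstacle, and obtained very regular motions. In this paper we ask whether a mechanism with regular behaviour can be designed when there are more obstacles.

\subsection{} Let us recall the setting. If $b$ is the state of the environment and $x$ is the position of the robot, a reaction mechanism is a differential equation
\begin{equation}\label{eq:mech}
\dot x=v(x,b,\dot b).
\end{equation}
When $E$ has a boundary, the vector $(v,\dot b)$ is required to point inwards or along $\partial E$. The mechanism is {\it linear} if $v=A(x,b)\dot b$; linear mechanisms are the Ehresmann connections. It is {\it complete} if (\ref{eq:mech}) can be solved along every smooth path $\gamma$ in $B$ from every initial position. We denote the resulting transport map by $P_\gamma$. Smooth always means $C^\infty$, and loops are smooth and constant near their endpoints. If the environment repeats a loop $\gamma$, the robot is governed by the iterates of {\it the period map} $P_\gamma$.

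Our main example is the Fadell--Neuwirth bundle
\begin{equation}\label{eq:fn}
p:F(\R^d,m+1)\to F(\R^d,m),
\end{equation}
which describes one point robot and $m$ point obstacles. Here completeness says that the robot never hits an obstacle and never escapes to infinity in finite time.

\begin{definition}
A continuous map $f$ is chaotic if there is a compact set $\Lambda$ with $f(\Lambda)=\Lambda$ on which $f$ has positive topological entropy.
\end{definition}

\subsection{} In the plane a loop of obstacles is a braid. By the Thurston--Nielsen theory, certain braids on three or more strands force positive entropy, whatever the law of motion. Boyland, Aref and Stremler \cite{BAS} applied this to fluids stirred by rods, where the effect is known as {\it topological chaos}.

For $d\ge 3$ the space $F(\R^d,m)$ is simply connected. Every period map is then isotopic to the identity, and its isotopy class forces nothing. Thiffeault and Finn \cite[\S 7]{TF} single out a three-dimensional theory as the most important direction for the subject, and explain the difficulty: points do not obstruct material lines in space. The approaches known to us use rods or other one-dimensional obstacles, see \cite{TF}, \cite{J}. Chaos in particular three-dimensional flows is surveyed in \cite[\S IV]{Aref}.

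\subsection{} Our main result is that point obstacles do force chaos in space, and that the critical number is three, as in the plane.

\begin{theorem}\label{thm:main}
Let $d\ge 3$ and $m\ge 3$. For every complete smooth Ehresmann connection on the bundle (\ref{eq:fn}) and every initial configuration of the obstacles there is a loop $\gamma$, in which only the first obstacle moves, such that $P_\gamma$ is chaotic. Moreover:
\begin{enumerate}
\item[(a)] for $d=3$ the invariant set can be chosen uniformly hyperbolic;
\item[(b)] if the connection is real-analytic, $\gamma$ can be chosen in any neighbourhood of the initial configuration.
\end{enumerate}
\end{theorem}

For $m\le 2$ there is a complete connection whose period maps are all isometries, see Example \ref{ex:two}.

The second theorem concerns solid obstacles and nonlinear mechanisms. Let $\Delta\subset\R^d$ be a compact connected domain with smooth boundary. The obstacles are $m$ disjoint closed balls of radius $r$ in its interior, and the robot is a point of $\Delta$ outside the open balls.

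\begin{theorem}\label{thm:solid}
Let $d\ge 3$ and $m\ge 3$, and suppose that $\Delta$ contains a ball of radius $6mr$. Let $v$ be a reaction mechanism, smooth up to the boundary, such that either
\begin{enumerate}
\item[(a)] $v$ has no drift, i.e. $v(x,b,0)=0$, or
\item[(b)] $v$ is affine, i.e. $v=A(x,b)\dot b+V(x,b)$.
\end{enumerate}
Then there is a loop, in which only one ball moves, whose period map is chaotic whenever the loop is traversed sufficiently slowly in case (a), or sufficiently quickly in case (b). For $d=3$ the invariant set can be chosen uniformly hyperbolic.
\end{theorem}

Neither theorem assumes that the mechanism is generic or preserves volume. In contrast with the planar theory, the loop depends on the mechanism, and we obtain no bound on its length.

\subsection{} The proof uses families of loops. Let one obstacle move around two others, so that it ranges over a space homotopy equivalent to $S^{d-1}\vee S^{d-1}$. The ranks of the homotopy groups of this wedge grow exponentially. In \S\ref{sec:orbit} we deduce that the holonomy group has an open orbit which separates the two obstacles from each other and from infinity. We also show that its action there is, up to a covering and compact fibres, primitive and infinite-dimensional. Such actions are described by Cartan's list, and in \S\ref{sec:horseshoe} we find a horseshoe in each case that occurs.

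Growth of loop space homology is known to force entropy of geodesic flows, by work of Gromov and Paternain \cite{Pat}. That argument counts geodesics by Morse theory. A connection has no variational structure, and our argument is different.

\section{Groups of diffeomorphisms and their primitive quotients}\label{sec:groups}

This section collects the facts about group actions which we shall apply to holonomy groups. The groups need not be closed or finite-dimensional.

\subsection{} Let $G$ be a group of diffeomorphisms of some manifold. A family $g_\theta\in G$, parametrised by a manifold, is {\it smooth} if $(\theta,x)\mapsto g_\theta x$ is smooth. We call $G$ {\it connected} if every element is joined to $1$ by a smooth path in $G$. All actions of $G$ on other manifolds are assumed to take smooth families to smooth families.

For an action on $M$, let $\g$ be the set of {\it velocity fields} $\frac{d}{dt}g_t|_{t=0}$ of smooth paths in $G$ with $g_0=1$. It is a $G$-invariant vector space, and it contains $\dot g_t\circ g_t^{-1}$ for every smooth path $g_t$ in $G$. We write $\g(x)=\{X(x);\,X\in\g\}$.

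\begin{theorem}[See \cite{St}, Theorem 1]\label{thm:stefan}
Every orbit $O$ of a connected group is a connected immersed submanifold with $T_xO=\g(x)$. A smooth map into $M$ with values in $O$ is smooth as a map into $O$.
\end{theorem}

Thus, if a connected group acts transitively, then $M$ is connected and $\g(x)=T_xM$ for all $x$.

\begin{lemma}\label{lm:lift}
Let a connected group $G$ act transitively on $M$, and let $x\in M$.
\begin{enumerate}
\item[(a)] For compact $K\subset M$ there is a smooth family $\sigma_{y,z}\in G$, defined for $(y,z)\in M\times M$ near the diagonal of $K$, with $\sigma_{y,z}y=z$ and $\sigma_{y,y}=1$.
\item[(b)] If $g_\theta$ is a smooth family with compact parameter space, then every smooth homotopy of the map $\theta\mapsto g_\theta x$ is induced by a smooth homotopy of the family.
\item[(c)] If $M$ is simply connected, the stabiliser $G_x$ is connected.
\end{enumerate}
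\end{lemma}

\begin{proof}
Choose paths $g^1,\dots,g^n$ whose velocity fields span $T_yM$ for all $y$ near $K$. The map $t\mapsto g^1_{t_1}\cdots g^n_{t_n}y$ is a submersion at $t=0$. Restrict it to the orthogonal complement of the kernel of its differential and invert it, with $y$ as a parameter. This gives (a).

If $h_s(\theta)$ is the homotopy in (b), take $n$ large, put $y_j=h_{sj/n}(\theta)$, and define
$$g^s_\theta=\sigma_{y_{n-1},y_n}\cdots\sigma_{y_0,y_1}\,g_\theta.$$
This homotopy induces $h$, and it is stationary at every $\theta$ at which $h$ is stationary. For (c), join $1$ to $g\in G_x$ by a path $g_\theta$ and apply (b) to a null-homotopy of the loop $g_\theta x$.
\end{proof}

\subsection{} For the rest of this section $G$ is connected and acts transitively on a simply connected manifold $M$ of positive dimension.

Let $L$ be the space of formal vector fields at $x\in M$ each of whose jets is a jet of an element of $\g$. The $k$-jets of $\g$ at $x$ form a finite-dimensional space, and $[X,Y]=\frac{d}{dt}g_t^\ast Y|_{t=0}$ if $X$ is the velocity field of $g_t$. Hence $L$ is a Lie algebra; we call it {\it the formal algebra} of the action. Let $L_0\subset L$ consist of the fields vanishing at $x$. The algebra $L$ is {\it primitive} if $L_0$ is a maximal subalgebra.

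\begin{lemma}\label{lm:fol}
For every subalgebra $L'$ with $L_0\subset L'\subset L$ there is a $G$-invariant foliation of $M$ of dimension $\dim L'/L_0$.
\end{lemma}

\begin{proof}
The space $H_x=\{Y(x);\,Y\in L'\}$ is preserved by the linear parts of the elements of $L_0$. It is therefore preserved by $G_x$, by Lemma \ref{lm:lift}(c). Its translates form an invariant distribution $H$, which is smooth by Lemma \ref{lm:lift}(a). Let $\eta$ be a local 1-form annihilating $H$, and let $X,Y\in\g$ have values in $H_x$ at $x$. The Lie derivatives of $\eta$ along $X$ and $Y$ annihilate $H$, and $[X,Y](x)\in H_x$. Hence
$$d\eta(X,Y)=({\rm Lie}_X\eta)(Y)-({\rm Lie}_Y\eta)(X)+\eta([X,Y])$$
vanishes at $x$. By invariance the Frobenius condition holds everywhere.
\end{proof}

The next proof adapts Molino's treatment of leaf closures \cite[Chapter 4]{Mo}. We use the theorem of Repov\v s, Skopenkov and \v S\v cepin \cite{RSS}: {\it a locally compact subset of a manifold is a $C^1$ submanifold if any of its points can be taken to any other by a local $C^1$ diffeomorphism preserving the subset.}

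\begin{proposition}\label{prop:quot}
There is a smooth $G$-equivariant locally trivial bundle $\pi:M\to W$ with connected fibre, such that $W$ is simply connected, $\dim W>0$, and the formal algebra of the action on $W$ is primitive.
\end{proposition}

\begin{proof}
Among the invariant foliations of dimension less than $\dim M$, including the foliation by points, choose one, $\F$, of largest dimension. Let $\F_x$ be the leaf through $x$ and let $K_x$ be its closure, which is a union of leaves.

If $x_n\in\F_x$ tends to $y$, then the points $\sigma_{y,x_n}^{-1}x\in\F_y$ tend to $x$. Hence $y\in K_x$ implies $K_y=K_x$, and any element of $G$ taking $x$ to $y$ preserves $K_x$. By \cite{RSS}, $K_x$ is a closed connected $C^1$ submanifold. The spaces $T_xK_x$ form an invariant, and hence smooth, distribution containing $T\F$. It is integrable, since the flow of a vector field tangent to it preserves all the sets $K_x$. By the choice of $\F$, either $K_x=\F_x$ for all $x$, or all leaves are dense.

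Suppose that the leaves are dense. In a foliation chart the transverse components of $X\in\g$ depend only on the transverse coordinates. So the set where $X$ is tangent to $\F$ is a closed union of leaves, and it is empty or equal to $M$. It follows that $L'=\{Y\in L;\,Y(x)\in T_x\F\}$ is an ideal. Choose $X\in\g$ nowhere tangent to $\F$. Lemma \ref{lm:fol}, applied to $L'+\R X$, shows that $\F$ has codimension one. The 1-form $\eta$ with kernel $T\F$ and $\eta(X)=1$ is locally of the form $a(t)dt$, where $t$ is the transverse coordinate. Thus $\eta$ is closed, and hence exact. Its primitive is a nonconstant function which is constant on the leaves, a contradiction.

The leaves are therefore closed embedded submanifolds. Let $R\subset M\times M$ be the relation of lying on the same leaf, and let $U$ be a small neighbourhood of $x$. The diffeomorphism $(y,z)\mapsto(y,\sigma_{x,y}^{-1}z)$ of $U\times M$ takes $R\cap(U\times M)$ to $U\times\F_x$. So $R$ is a closed submanifold whose first projection is a submersion. By Godement's criterion, $W=M/R$ is a Hausdorff manifold and $\pi:M\to W$ is a submersion. Lemma \ref{lm:lift}(a), applied to $W$, provides local trivialisations. The base is simply connected because the fibre is connected. If its formal algebra were not primitive, we could pull back a foliation given by Lemma \ref{lm:fol} and contradict the choice of $\F$.
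\end{proof}

\begin{proposition}\label{prop:finite}
If $\dim L<\infty$, then $M$ is homotopy equivalent to a closed simply connected manifold, possibly a point.
\end{proposition}

\begin{proof}
For some $k$, an element of $L$ is determined by its $k$-jet. By Lemma \ref{lm:lift}(a), the $k$-jets and the $(k+1)$-jets of $\g$ form smooth vector bundles over $M$, and the projection between them is an isomorphism. Hence the $k$-jet of any $X\in\g$ satisfies a linear differential equation along every curve, and $X$ is determined by its $k$-jet at $x$. Thus $\g$ is finite-dimensional. Being $G$-invariant, it is a Lie algebra.

Choose paths $g^1,\dots,g^n$ whose velocity fields are a basis of $\g$, and put $\phi(t)=g^1_{t_1}\cdots g^n_{t_n}$. For $t$ near $0$ the map $\R^n\to\g$, $u\mapsto(\partial_u\phi)\circ\phi^{-1}$, is an isomorphism depending smoothly on $t$. Given $X\in\g$, we can therefore solve a differential equation in $\R^n$ to find a curve $t(s)$ such that $\phi(t(s))$ is the flow of $X$ on all of $M$ for small $|s|$. So $X$ is complete.

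A finite-dimensional Lie algebra of complete vector fields integrates to an action of a connected Lie group \cite{Pal}. Thus $M=H/H'$, where $H$ is a connected Lie group, and $H'$ is connected since $\pi_1(M)=0$. This space is homotopy equivalent to the quotient of maximal compact subgroups.
\end{proof}

\section{Horseshoes in infinite primitive actions}\label{sec:horseshoe}

\subsection{} We need the following consequence of Cartan's classification. The real case of the classification is due to Shnider and to Morimoto and Tanaka. The passage from abstract isomorphisms to changes of coordinates is the realisation theorem of \cite{GS}.

\begin{theorem}[See \cite{Sh}, \cite{MT}]\label{thm:cartan}
Let $L$ be a closed, transitive, primitive, infinite-dimensional Lie algebra of formal vector fields on $\R^n$, where $n\ge 3$. Then, after a formal change of coordinates, $\R^n=\K^N$ with $\K=\R$ or $\C$ and $N\ge 2$, and $L$ contains all formal vector fields over $\K$ which preserve one of the following standard structures: the volume form, the symplectic form, the contact distribution.
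\end{theorem}

In each case we can divide the coordinates into two nonempty groups $x=(x_i)$ and $y=(y_j)$ so that $L$ contains fields with lowest order terms
\begin{equation}\label{eq:three}
X_1=x_1^2\partial_{y_1},\qquad X_2=-y_1\partial_{x_1},\qquad X_3=\sum\lambda_ix_i\partial_{x_i}-\sum\mu_jy_j\partial_{y_j},
\end{equation}
where $\lambda_i,\mu_j>0$. For the volume form take a single coordinate $x_1$, with $\lambda_1=N-1$ and $\mu_j=1$. For $\sum dx_i\wedge dy_i$ take $\lambda_i=\mu_j=1$. For the kernel of $dz-\sum y_idx_i$ take the contact fields
$$x_1^2\partial_{y_1}+\tfrac13x_1^3\partial_z,\qquad -y_1\partial_{x_1}-\tfrac12y_1^2\partial_z,\qquad \sum(x_i\partial_{x_i}-2y_i\partial_{y_i})-z\partial_z,$$
and count $z$ among the $y$'s.

\begin{proposition}\label{prop:horse}
Let a connected group $G$ act transitively on $M$, and let $\pi:M\to W$ be an equivariant bundle with compact fibre. Suppose that $W$ is simply connected, that $\dim W\ge 3$, and that the formal algebra at $w\in W$ is primitive and infinite-dimensional. Then there are $g\in G$ and a compact set $K\subset M$ such that every continuous map $g':K\to M$ uniformly close enough to $g$ has a compact invariant set $\Lambda\subset K$ of entropy at least $\log 2$. Moreover:
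\begin{enumerate}
\item[(a)] if $M=W$, then $K$ can be chosen arbitrarily near $w$, and $\Lambda$ is uniformly hyperbolic whenever $g'$ is $C^1$-close to $g$;
\item[(b)] $g$ can be chosen in any subgroup whose velocity fields have the same space of $2$-jets at $w$ as those of $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\it Step 1: a model map.} For $T>0$ let $f=\exp(TX_3)\circ\exp X_2\circ\exp X_1$. The $x$-component of $\exp X_2\circ\exp X_1$ is
$$\xi(x,y)=(x_1-x_1^2-y_1,\,x_2,\,x_3,\dots).$$
Let $D_0$ and $D_1$ be the closed balls of radius $1/4$ in the $x$-space with centres $0$ and $(1,0,\dots,0)$. Put $D'=\{|y|\le 1/8\}$ and $R_i=D_i\times D'$. The derivative $\partial_x\xi$ is invertible on $R_i$, the map $\xi(\cdot,0)$ has exactly one zero in $D_i$, and $|\xi|\ge 1/16$ on $\partial D_i\times D'$. Write $f=(f_x,f_y)$. For large $T$,
\begin{equation}\label{eq:box}
|f_y|<1/16\ \mbox{ on }\ R_i,\qquad |f_x|>3\ \mbox{ on }\ \partial D_i\times D'.
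\end{equation}

There are also constants $\kappa,c>0$ such that, on $R_0\cup R_1$, one has $|D\xi(u)|\ge c|u|$ for all vectors $u$ in the cone $|u_y|\le\kappa|u_x|$. Hence, for large $T$, the derivative $Df$ maps this cone strictly into itself and at least doubles lengths in it. If $Df(u)$ is not in the interior of the cone, then $|Df(u)|\le(1+\kappa^{-1})|Df_y(u)|\le|u|/2$, again for large $T$. We fix $T$ with all these properties.

{\it Step 2: approximation.} Choose a chart at $w$ which agrees to order three with the coordinates of Theorem \ref{thm:cartan}. There are velocity fields $Y_1,Y_2,Y_3$ on $W$ with lowest order terms (\ref{eq:three}); this is a condition on their 2-jets. Magnify the chart by the factor $\epsilon^{-1}$. As $\epsilon\to 0$, the fields $\epsilon^{-1}Y_1$, $Y_2$, $Y_3$ converge to $X_1,X_2,X_3$ with all derivatives on compact sets. So the corresponding composition of their local flows converges to $f$.

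Fix a small $\epsilon$. If $g_t$ has velocity field $Y$, then $(g_{t/n})^n$ converges to the time $t$ flow of $Y$ in the $C^1$ topology, on any compact set on which this flow is defined. This is the convergence of Euler's method, applied on the tangent bundle. Hence $f|_{R_0\cup R_1}$ is approximated as closely as we wish in the $C^1$ topology, in a suitably magnified chart, by an element $g$ of $G$, or of a subgroup as in (b).

{\it Step 3: entropy.} This is a degree argument of the kind used for covering relations, cf. \cite{ZG}. Let $\bar\pi$ be $\pi$ followed by the magnified chart. Put $K_i=\bar\pi^{-1}(R_i)$ and $K=K_0\cup K_1$. These sets are compact. By Step 2 we may assume that every $g'$ close to $g$ satisfies
\begin{equation}\label{eq:close}
|\bar\pi\circ g'-f\circ\bar\pi|<1/16\quad\mbox{on } K.
\end{equation}
Let $\hat K_i$ be the pointed space obtained from $K_i$ by collapsing $\bar\pi^{-1}(\partial D_i\times D')$. The coordinate $x$ maps $\hat K_i$ to the sphere $D_i/\partial D_i$. This map has a section, so the pullback $c_i$ of the fundamental cohomology class is nonzero.

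Define $g_{ij}:\hat K_i\to\hat K_j$ by sending $z$ to $g'(z)$ if $g'(z)\in K_j$, and to the base point otherwise. By (\ref{eq:box}) and (\ref{eq:close}) this is a well-defined continuous map. Deform $x\circ\bar\pi\circ g'$ linearly to $f_x\circ\bar\pi$, and then shrink the argument $y$ to $0$. During this homotopy the values on the collapsed set have norm greater than $2$, so they avoid $D_j$. The map $D_i/\partial D_i\to D_j/\partial D_j$ induced by $f_x(\cdot,0)$ has degree $\pm1$. Therefore
$$g_{ij}^\ast c_j=\pm c_i.$$
In particular no composition of the maps $g_{ij}$ is constant, and every finite sequence of symbols $0,1$ is the itinerary of a point of $K$. The compact set $\Lambda_+$ of points whose forward orbit stays in $K$ thus has the full one-sided 2-shift as a factor. The set $\Lambda=\bigcap_n(g')^n(\Lambda_+)$ is invariant and has the same entropy as $\Lambda_+$.

Finally, the cone conditions of Step 1 persist under $C^1$-small perturbations. They imply the hyperbolicity in (a) by the cone criterion \cite[Corollary 6.4.8]{KH}.
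\end{proof}

\section{The orbit which separates the obstacles}\label{sec:orbit}

In this section we show that the topology of the bundle forces the hypotheses of Proposition \ref{prop:horse}, and we prove Theorem \ref{thm:main}.

\subsection{}\label{sec:setup} Let $d\ge 3$ and let $Q\subset S^d$ be a finite set containing three distinct points $q_1,q_2,q_3$. Put
$$\Sigma=S^d-\{q_1,q_2,q_3\}\simeq S^{d-1}\vee S^{d-1}.$$
The moving obstacle ranges over a connected open set $B\subset S^d-Q$ with base point $b_0$. We assume that $\pi_{d-1}(B)\to\pi_{d-1}(\Sigma)$ is onto. Then the inclusion $B\to\Sigma$ has a right homotopy inverse, so it is onto on all homotopy groups. Fix a complete smooth connection on the bundle
$$\{(x,b)\in(S^d-Q)\times B;\ x\ne b\}\to B.$$

The period maps of loops at $b_0$ form a group of diffeomorphisms of $F=S^d-(Q\cup\{b_0\})$. Let $G$ be the connected subgroup of those which are joined to $1$ by a smooth path of period maps.

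The sphere is the end compactification of each fibre. Hence the transport along a path $\gamma$ from $b_0$ extends to a homeomorphism of $S^d$ which fixes $Q$ and takes $b_0$ to the endpoint of $\gamma$. Smooth families of transports, and smooth families in $G$, extend to continuous families. We use these extensions without further comment.

\subsection{Thin maps} Let $U_i\subset\Sigma$ be a small punctured ball around $q_i$. The images of the groups $H_{d-1}(U_i;\Q)$ are three lines in $H_{d-1}(\Sigma;\Q)=\Q^2$, which we call {\it standard}. Fix a finite set $\mathcal A$ of lines through $0$ which contains the standard ones.

\begin{definition}
A map $S^k\to\Sigma$ is thin if it factors as $S^k\to N\to\Sigma$, where $N$ is a connected manifold of dimension at most $d$, not a closed $d$-manifold, and the image of $H_{d-1}(N;\Q)$ lies in a line of $\mathcal A$.
\end{definition}

Constant maps and maps into $U_i$ are thin. Call two points of $\Sigma$ {\it close} if they are not antipodal and the shortest arc between them lies in $\Sigma$. {\it A chain} is a sequence of thin maps $f_0,\dots,f_n:S^k\to\Sigma$ such that $f_0$ and $f_n$ are constant, and $f_{j-1}(\theta)$ is close to $f_j(\theta)$ for all $j$ and $\theta$. Interpolating along the arcs, we obtain a map $S^{k+1}\to\Sigma$, and hence {\it the class} of the chain in $\pi_{k+1}(\Sigma)$. The following estimate does not depend on the length of the chain.

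\begin{lemma}\label{lm:chain}
There is a constant $c=c(d,\mathcal A)$ such that, for every $k\ge 2d$ divisible by $d-2$, the classes of chains span a subspace of $\pi_{k+1}(\Sigma)\otimes\Q$ of dimension at most $ck$.
\end{lemma}

We postpone the proof to the Appendix.

\subsection{} Every $\alpha\in\pi_{k+1}(\Sigma)$ is given by a smooth family of loops $\gamma_\theta$ in $B$, where $\theta\in S^k$ and the loop at the base point of $S^k$ is constant. The maps $P_{\gamma_\theta}$ form a smooth family in $G$. We say that a smooth family $g:S^k\to G$ {\it represents} $\alpha$ if it is smoothly homotopic in $G$ to a family of this kind. Precomposition with a based self-map of $S^k$ multiplies $\alpha$ by its degree. Put
$$Z(g)=\{z\in\Sigma;\ \mbox{the map }\theta\mapsto g_\theta z\mbox{ is thin}\}.$$

\begin{lemma}\label{lm:cont}
For every sufficiently large $k$ divisible by $d-2$ there is $\alpha\in\pi_{k+1}(\Sigma)$ with the following property. If $g$ represents a nonzero multiple of $\alpha$, then no connected subset of the closure of $Z(g)$ in $S^d$ contains both $b_0$ and $q_1$.
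\end{lemma}

\begin{proof}
By Hilton's theorem \cite{Hi}, the rank of $\pi_{k+1}(\Sigma)$ for $k=l(d-2)$ is at least the number of basic products of weight $l$ in two letters, which is asymptotic to $2^l/l$. By Lemma \ref{lm:chain} we can choose $\alpha$ outside the rational span of the classes of chains. Since $U_i\simeq S^{d-1}$ and $k\ge 2d$, the groups $\pi_k(U_i)$ and $\pi_{k+1}(U_i)$ are finite, and
\begin{equation}\label{eq:rel}
\pi_{k+1}(\Sigma)\otimes\Q=\pi_{k+1}(\Sigma,U_i)\otimes\Q.
\end{equation}

Let $g$ be homotopic to $P_{\gamma_\theta}$, where the family $\gamma_\theta$ gives $a\alpha$ with $a\ne0$. Choose smaller punctured balls $U_i'$, not containing $b_0$, such that $U'_i$ is mapped into $U_i$ by all maps in this homotopy and by all the transports $P_{\gamma_\theta|[0,t]}$. Let $\beta$ be any path in $\Sigma$ from $b_0$ to $U'_i$. The paths $g_\theta\circ\beta$ start at $b_0$ and end in $U_i$, so they define an element of $\pi_{k+1}(\Sigma,U_i)$. This element is $\pm a\alpha$. Indeed, the map
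$$(\theta,t,s)\mapsto P_{\gamma_\theta|[0,t]}(\beta(s))$$
equals $\beta(s)$ for $t=0$, equals $\gamma_\theta(t)$ for $s=0$, and lies in $U_i$ for $s=1$. It therefore deforms $P_{\gamma_\theta}\circ\beta$ into the reversed loop $\gamma_\theta$ followed by $\beta$.

Suppose that a connected set as in the statement exists. Note that $b_0\in Z(g)$. For every $\epsilon>0$ there is then a sequence $b_0=z_0,z_1,\dots$ in $Z(g)$, with steps shorter than $\epsilon$, which reaches $U_1'$. Stop it at the first point $z_n$ lying in some $U_i'$, and let $\beta$ be the broken geodesic through these points. For small $\epsilon$ the path $\beta$ stays in a fixed compact subset of $\Sigma$. By uniform continuity, consecutive maps $f_j(\theta)=g_\theta z_j$ are close, and their interpolation is homotopic to $g_\theta\circ\beta$ with fixed ends.

Precompose all $f_j$ with a self-map of $S^k$ whose degree is the order of $\pi_k(U_i)$. Now $f_n$ is null-homotopic in $U_i$, so the sequence can be continued by maps into $U_i$ until it becomes a chain. By (\ref{eq:rel}) the class of this chain is rationally a nonzero multiple of $\alpha$, a contradiction.
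\end{proof}

\subsection{} We say that a connected open set $O\subset\Sigma$ {\it separates} if $q_1,q_2,q_3$ lie in three different components of $S^d-O$. Every component of $S^d-O$ meets the closure of $O$, since otherwise it would be open and closed in $S^d$.

\begin{lemma}\label{lm:sep}
Any two separating sets intersect.
\end{lemma}

\begin{proof}
Let $O$ separate and let $O'$ be connected and disjoint from $O$. Then $O'$ lies in one component of $S^d-O$. The union of $O$ with all the other components is connected, misses $O'$, and contains at least two of the points $q_i$.
\end{proof}

\begin{theorem}\label{thm:orbit}
In the setting of \S\ref{sec:setup}, the group $G$ has exactly one separating open orbit $O$. Let $\tilde G$ be the group of diffeomorphisms of $F\sqcup\tilde O$ obtained by lifting smooth paths in $G$, starting at $1$, to the universal cover $\tilde O$. Then there is a $\tilde G$-equivariant bundle $\pi:\tilde O\to W$ with compact connected fibre, such that $W$ is simply connected, $\dim W\ge 3$, and the formal algebra on $W$ is primitive and infinite-dimensional.
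\end{theorem}

\begin{proof}
{\it Step 1: the orbit exists.} Let $O'$ be any orbit in $F$ which is not a separating open set. We claim that the image of $H_{d-1}(O';\Q)$ lies in a standard line. If $H_{d-1}(O';\Q)\ne0$, then $O'$ is open or is a closed hypersurface, and in the latter case its complement has two components. In both cases two of the points $q_i$ lie in one component of $S^d-O'$. Every $(d-1)$-cycle in $O'$ then has linking number zero with this pair of points. By Alexander duality its class lies in the standard line of the third point.

By Theorem \ref{thm:stefan}, $Z(g)$ contains all such orbits, for every family $g$. It also contains the fixed points $\Sigma-F$. Lemma \ref{lm:cont} shows that $Z(g)\ne\Sigma$ for some $g$, so there is a separating open orbit $O$. It is unique by Lemma \ref{lm:sep}, and hence
\begin{equation}\label{eq:z}
\Sigma-O\subset Z(g)\quad\mbox{for every } g.
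\end{equation}

{\it Step 2: $\dim H_{d-1}(\tilde O;\Q)\ge 2$.} Otherwise we can include in $\mathcal A$ a line containing the image of this group. For $z\in O$ the map $\theta\mapsto g_\theta z$ lifts to the noncompact manifold $\tilde O$, so it is thin. Then $Z(g)=\Sigma$ for all $g$, contrary to Lemma \ref{lm:cont}.

The group $\tilde G$ is connected and acts transitively on $\tilde O$. Let $\pi:\tilde O\to W$ be given by Proposition \ref{prop:quot}, let $C=\pi^{-1}(w)$ be a fibre, and let $\rho:\tilde O\to O$ be the covering.

{\it Step 3: $W$ is not compact.} Suppose that it is. Then $C$ is a connected noncompact manifold of dimension less than $d$, so $H_{d-1}(C;\Q)=0$.

We first check that the set
$$Z_0=\overline{\rho(C)}\cup(S^d-O)$$
is connected. Let $A$ be a component of $S^d-O$. Choose $x_n\in\tilde O$ with $\rho(x_n)\to a\in A$. Passing to a subsequence, assume that $w_n=\pi(x_n)$ tends to a point $w'$. Choose $h\in\tilde G$ with $hw'=w$, and put $h_n=h\sigma_{w',w_n}^{-1}$, using Lemma \ref{lm:lift}(a) on $W$. The points $h_n\rho(x_n)$ lie in $\rho(C)$ and tend to $ha$. A path from $1$ to $h$ moves $a$ within $S^d-O$, so $ha\in A$. Thus the connected set $\overline{\rho(C)}$ meets every component of $S^d-O$.

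Recall that an element of $\pi_k(W)$ is {\it a Gottlieb element} if it is the restriction to $S^k\times\{w\}$ of a map $S^k\times W\to W$ which is the identity on the factor $W$. F\'elix and Halperin proved that {\it the Gottlieb elements of a simply connected finite complex have finite order in all but finitely many degrees}, see \cite{FH} or \cite[Proposition 28.8]{FHT}.

Take a large $k$ and $\alpha$ as in Lemma \ref{lm:cont}. The corresponding family $P_{\gamma_\theta}$ lifts to $\tilde G$, since $S^k$ is simply connected. Its evaluation at $w$ is a Gottlieb element, and so becomes null-homotopic after precomposition with a smooth self-map of $S^k$ of nonzero degree. By Lemma \ref{lm:lift}(b), a nonzero multiple of $\alpha$ is represented by a family $g$ whose lift preserves $C$. For $z\in\rho(C)$ the map $\theta\mapsto g_\theta z$ factors through $C$, and is therefore thin. By (\ref{eq:z}), and since $Z(g)$ contains a punctured neighbourhood of each $q_i$, the closure of $Z(g)$ contains $Z_0$. But $Z_0$ contains $b_0$ and $q_1$, contrary to Lemma \ref{lm:cont}.

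{\it Step 4.} Put $n=\dim W$. By Step 3, $H_i(W;\Q)=0$ for $i\ge n$. In the Serre spectral sequence of $\pi$ the only term of total degree $d-1$ which can be nonzero is
$$H_{n-1}(W;\Q)\otimes H_{d-n}(C;\Q).$$
Step 2 now shows that $C$ is compact and that $\dim H_{n-1}(W;\Q)\ge 2$. As $W$ is connected and simply connected, $n\ge 3$. The highest nonzero Betti number of a closed simply connected manifold equals $1$, so $W$ is not homotopy equivalent to such a manifold. By Proposition \ref{prop:finite} its formal algebra is infinite-dimensional.
\end{proof}

\begin{corollary}\label{cor:chaos}
In the setting of \S\ref{sec:setup} there are a loop $\gamma$ in $B$ and a compact set $K\subset O$ such that every continuous map $K\to O$ uniformly close enough to $P_\gamma$ is chaotic. If $d=3$ and the map is $C^1$-close to $P_\gamma$, its invariant set can be chosen uniformly hyperbolic.
\end{corollary}

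\begin{proof}
Proposition \ref{prop:horse} gives $\tilde g\in\tilde G$, covering a period map $P_\gamma$, and a compact set $\tilde K\subset\tilde O$. Put $K=\rho(\tilde K)$. A map close to $P_\gamma$ on $K$ lifts to a map close to $\tilde g$ on $\tilde K$, which has an invariant set $\Lambda$ of positive entropy. The factor map $\rho:\Lambda\to\rho(\Lambda)$ has finite fibres, so it preserves entropy \cite[Theorem 17]{Bo}. If $d=3$, then $W=\tilde O$, and we apply Proposition \ref{prop:horse}(a) in an open set on which $\rho$ is injective.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}} Keep the obstacles $b_2,\dots,b_m$ at rest. Take $Q=\{b_2,\dots,b_m,\infty\}$ and $B=S^d-Q$, with $q_1=b_2$, $q_2=b_3$ and $q_3=\infty$. Corollary \ref{cor:chaos} gives the main statement and (a).

For (b), let $B'\subset B$ be a small ball around $b_0$. The period maps of loops in $B'$ form a connected subgroup $G'\subset G$. By Proposition \ref{prop:horse}(b) it suffices to show that the velocity fields of $G'$ and of $G$ have the same space of 2-jets at a point $x\in O$. These two spaces are the tangent spaces to the orbits of $G'$ and $G$ through a 2-frame $e$ at $x$, i.e. through the 2-jet of a chart.

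Prolong the horizontal lifts of the coordinate fields of $B$ to the bundle of 2-frames of the fibres. They are analytic. By Nagano's theorem \cite{Na}, the set of points reachable from $e$ along these fields is a manifold, whose tangent space at $e$ consists of the values of the Lie algebra they generate. Its dimension, say $d+n$, is therefore the same over $B'$ as over $B$. Its fibre over $b_0$ has dimension $n$; it equals $G'e$ in the first case and contains $Ge$ in the second. Hence $\dim G'e=\dim Ge$, as required. \qed

\section{Solid obstacles and nonlinear reaction mechanisms}

In this section we prove Theorem \ref{thm:solid} and give some examples.

\subsection{Proof of Theorem \ref{thm:solid}} For $\lambda>0$ put
$$v_\lambda(x,b,X)=\lambda^{-1}v(x,b,\lambda X).$$
The period map of $v$ along $t\mapsto\gamma(\lambda t)$ equals the period map of $v_\lambda$ along $\gamma$. As $\lambda\to0$ in case (a), or $\lambda\to\infty$ in case (b), the mechanisms $v_\lambda$ converge in the $C^1$ topology on compact sets to a linear mechanism $A(x,b)X$. At $\partial E$ the limit points weakly inwards for both $X$ and $-X$, so it is tangent to $\partial E$, as observed in \cite[\S 4]{FKP}.

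Place the centres of the balls $2,\dots,m$ on a line, at intervals $6r$, starting from the centre of the given ball of radius $6mr$. Let $q_1,q_2$ be the first two of these centres, and put $q_3=\infty$ and $Q=\{q_1,q_2,q_3\}$. The spheres of radius $3r$ around $q_1$ and $q_2$ touch at a point $b_0$, and consist of admissible positions for the centre of the first ball. Hence the component $B$ of admissible positions which contains $b_0$ satisfies the assumption of \S\ref{sec:setup}.

Restrict the linear mechanism to $B$ and extend it to a smooth connection on $S^d\times B\to B$ for which the sections $x=b$ and $x=q_i$ are horizontal. This is possible because these sections and the original total space are disjoint closed sets. The extension is complete, since $S^d$ is compact, and it remains complete when the four sections are removed.

Let $F_0$ be the interior of the original fibre over $b_0$. It is $G$-invariant and it separates. By Lemma \ref{lm:sep} it meets the orbit $O$, and so it contains $O$. Take $\gamma$ and $K\subset F_0$ from Corollary \ref{cor:chaos}. The period maps of $v_\lambda$ along $\gamma$ converge to $P_\gamma$ on $K$ in the $C^1$ topology, and the theorem follows. \qed

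\subsection{Examples}

\begin{example}[Two obstacles]\label{ex:two}{\rm
For $m=1$ take $\dot x=\dot b_1$. For $m=2$ write $u=b_2-b_1$ and $z=x-b_1$, and take
$$\dot x=\dot b_1+|u|^{-2}\big(\langle u,\dot u\rangle z+\langle u,z\rangle\dot u-\langle\dot u,z\rangle u\big).$$
The right-hand side is an infinitesimal similarity which equals $\dot b_i$ at $x=b_i$, so this connection is complete. Its period maps are similarities fixing two points. They are isometries, and none of them is chaotic. Thus the bound $m\ge3$ in Theorem \ref{thm:main} is sharp.}
\end{example}

\begin{example}[Two obstacles and a target]{\rm
Let two point obstacles move in $\R^d-\{0\}$, where $d\ge3$, and let $0$ be the target of the robot. Suppose that a complete smooth linear mechanism leaves the robot at rest when it is at the target. Corollary \ref{cor:chaos} applies with $Q=\{b_2,0,\infty\}$, so some period map is chaotic.}
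\end{example}

\begin{example}[Stirring by three spheres]{\rm
Let $d=3$, let $\Delta$ and $r$ be as in Theorem \ref{thm:solid}, and fill the space between the balls with a fluid. Let $v$ be the Stokes velocity field which vanishes on $\partial\Delta$ and equals $\dot b_i$ on the $i$-th ball. It is linear in $\dot b$, and it is smooth in $(x,b)$ by elliptic regularity. Hence some periodic motion of one ball gives the fluid particles a hyperbolic invariant set of positive entropy. The same holds for potential flow. Nothing about the shape of the container or the equations is needed beyond the hypotheses of Theorem \ref{thm:solid}.}
\end{example}

\subsection{} We do not know whether Theorem \ref{thm:solid} holds for all nonlinear mechanisms. In general their period maps form only a semigroup, and \S\ref{sec:groups} does not apply. For instance, the moving away manoeuvre of \cite{FKP} contains the factor $|\dot b|$. Corollary \ref{cor:chaos} covers it only when it is added to a linear mechanism with a sufficiently small coefficient.

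\section{Appendix: Proof of Lemma \ref{lm:chain}}

By the Cartan--Serre theorem \cite[Theorem 16.10]{FHT}, the Hurewicz map
\begin{equation}\label{eq:hur}
\pi_{k+1}(\Sigma)\otimes\Q=\pi_k(\Omega\Sigma)\otimes\Q\to H_k(\Omega\Sigma;\Q)
\end{equation}
is injective. We construct a subspace $V_k\subset H_k(\Omega\Sigma;\Q)$ of dimension at most $ck$, and then show that it contains the image of the class of every chain. A bar denotes the reverse of a path.

\subsection{} For each line $\ell\in\mathcal A$ fix a based map $u_\ell:S^{d-1}\to\Sigma$ whose class generates $\ell\cap H_{d-1}(\Sigma;\Z)$. For $\ell,\ell'\in\mathcal A$ let $Y$ be the space of triples $(s,\beta,s')$, where $s,s'\in S^{d-1}$ and $\beta$ is a path in $\Sigma$ from $u_\ell(s)$ to $u_{\ell'}(s')$. It fibres over $S^{d-1}\times S^{d-1}$ with fibre $\Omega\Sigma$. By the James construction, $\Omega\Sigma$ is homotopy equivalent to a CW complex with finite skeleta, and hence so is $Y$. Thus there is a finite complex $J$ with a map $J\to Y$ through which every map from a manifold of dimension at most $2d$ to $Y$ factors up to homotopy.

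Let $\hat Y$ be the space of triples $(\lambda,\beta,\lambda')$, where $\lambda,\lambda'$ are paths in $S^{d-1}$ ending at the base point and $(\lambda(0),\beta,\lambda'(0))\in Y$. There is a map
$$\mu:\hat Y\to\Omega\Sigma,\qquad\mu(\lambda,\beta,\lambda')=\overline{u_\ell\lambda}\cdot\beta\cdot u_{\ell'}\lambda'.$$
The projection $\hat Y\to Y$ is a fibration. Its fibre is $\Omega S^{d-1}\times\Omega S^{d-1}$, whose $i$-th Betti number is at most $i+1$. Let $\hat J\to J$ be the induced fibration. By the Serre spectral sequence, the $k$-th Betti number of $\hat J$ is at most $k+1$ times the number of cells of $J$.

Define $V_k$ as the sum, over the finitely many pairs $\ell,\ell'$, of the images of $H_k(\hat J;\Q)$ in $H_k(\Omega\Sigma;\Q)$. Then $\dim V_k\le ck$.

\subsection{} Let $f_0,\dots,f_n$ be a chain. Write $f_j=e_j\circ\tilde f_j$, where $e_j:N_j\to\Sigma$ is as in the definition of a thin map, with line $\ell_j$, and put $u_j=u_{\ell_j}$. Take $N_0$ and $N_n$ to be points. If $N_j$ is noncompact, replace it by a compact connected submanifold with boundary which contains the image of $\tilde f_j$ in its interior. Now every $N_j$ is homotopy equivalent to a finite complex of dimension at most $d-1$.

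By the Hopf--Whitney theorem, homotopy classes of maps $N_j\to\Sigma$ correspond to elements of $H^{d-1}(N_j;\Z)\otimes\pi_{d-1}(\Sigma)$. Complete $u_j$ to a basis $u_j,u'_j$ of $\pi_{d-1}(\Sigma)=\Z^2$. The map $e_j$ corresponds to an element $a_j\otimes u_j+a_j'\otimes u_j'$. The class $a_j'$ vanishes on rational homology, so it has finite order. Choose an integer $t>0$ with $ta_j'=0$ for all $j$, and let $\tau:\Sigma\to\Sigma$ correspond to the wedge of two maps of degree $t$. There are then maps $\phi_j:N_j\to S^{d-1}$ and homotopies
\begin{equation}\label{eq:homot}
\tau\circ e_j\simeq u_j\circ\phi_j.
\end{equation}
The space $\pi_{k+1}(\Sigma)\otimes\Q$ is spanned by Whitehead products of weight $k/(d-2)$, so $\tau$ acts on it as the nonzero scalar $t^{k/(d-2)}$.

The group $\pi_k(S^{d-1})$ is finite. Precompose the whole chain with a self-map of $S^k$ whose degree is the order of this group. This multiplies its class by a nonzero integer, and makes all the maps $\phi_j\circ\tilde f_j$ null-homotopic. Choose null-homotopies, i.e. paths $\lambda_j(\theta)$ from $\phi_j\tilde f_j(\theta)$ to the base point, depending continuously on $\theta$. For $j=0$ and $j=n$ choose them independent of $\theta$.

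\subsection{} Let $\nu_j(\theta)$ be the path from $\tau f_j(\theta)$ to the base point of $\Sigma$ which first follows the homotopy (\ref{eq:homot}) and then $u_j\lambda_j(\theta)$. Let $\delta_j(\theta)$ be the shortest arc from $f_{j-1}(\theta)$ to $f_j(\theta)$. Define
$$\omega_j:S^k\to\Omega\Sigma,\qquad\omega_j(\theta)=\overline{\nu_{j-1}(\theta)}\cdot\tau\delta_j(\theta)\cdot\nu_j(\theta).$$
In the product $\omega_1\cdots\omega_n$ the intermediate paths $\nu_j$ cancel up to homotopy, while $\nu_0$ and $\nu_n$ do not depend on $\theta$. Hence $\sum_j(\omega_j)_\ast[S^k]$ is the image under (\ref{eq:hur}) of a nonzero multiple of the class of the original chain. It remains to show that each summand lies in $V_k$.

Consider the pair of lines $\ell_{j-1},\ell_j$. By construction, $\omega_j=\mu\circ\hat\omega_j$ for a map $\hat\omega_j:S^k\to\hat Y$. The projection of $\hat\omega_j(\theta)$ to $Y$ is formed from the two homotopies (\ref{eq:homot}) and the path $\tau\delta_j(\theta)$. It therefore depends only on the pair $(\tilde f_{j-1}(\theta),\tilde f_j(\theta))$. More precisely, the projection factors through the open subset of ${\rm int}\,N_{j-1}\times{\rm int}\,N_j$ which consists of the pairs with close images in $\Sigma$. This is a manifold of dimension at most $2d$, so the projection factors through $J$ up to homotopy. By the homotopy lifting property, $\hat\omega_j$ factors through $\hat J$ up to homotopy. Therefore $(\omega_j)_\ast[S^k]\in V_k$. \qed

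\begin{thebibliography}{Aref}

\bibitem{Aref} H. Aref et al., \textit{Frontiers of chaotic advection}, Rev. Mod. Phys. 89 (2017), 025007.

\bibitem{Bo} R. Bowen, \textit{Entropy for group endomorphisms and homogeneous spaces}, Trans. Amer. Math. Soc. 153 (1971), 401--414.

\bibitem{BAS} P.L. Boyland, H. Aref and M.A. Stremler, \textit{Topological fluid mechanics of stirring}, J. Fluid Mech. 403 (2000), 277--304.

\bibitem{FKP} M. Farber, S. Kurz and M. Pillin, \textit{Autonomous motion in changing environment, fibrations and reaction mechanisms}, arXiv:2511.11042.

\bibitem{FH} Y. F\'elix and S. Halperin, \textit{Rational L.-S. category and its applications}, Trans. Amer. Math. Soc. 273 (1982), 1--37.

\bibitem{FHT} Y. F\'elix, S. Halperin and J.-C. Thomas, \textit{Rational homotopy theory}, Springer-Verlag, New York, 2001.

\bibitem{GS} V. Guillemin and S. Sternberg, \textit{An algebraic model of transitive differential geometry}, Bull. Amer. Math. Soc. 70 (1964), 16--47.

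\bibitem{Hi} P.J. Hilton, \textit{On the homotopy groups of the union of spheres}, J. London Math. Soc. 30 (1955), 154--172.

\bibitem{J} N.D. Jewell, \textit{A topological approach to three dimensional laminar mixing}, ANZIAM J. 51 (2012), C874--C909.

\bibitem{KH} A. Katok and B. Hasselblatt, \textit{Introduction to the modern theory of dynamical systems}, Cambridge University Press, 1995.

\bibitem{Mo} P. Molino, \textit{Riemannian foliations}, Birkh\"auser, Boston, 1988.

\bibitem{MT} T. Morimoto and N. Tanaka, \textit{The classification of the real primitive infinite Lie algebras}, J. Math. Kyoto Univ. 10 (1970), 207--243.

\bibitem{Na} T. Nagano, \textit{Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan 18 (1966), 398--404.

\bibitem{Pal} R.S. Palais, \textit{A global formulation of the Lie theory of transformation groups}, Mem. Amer. Math. Soc. 22 (1957).

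\bibitem{Pat} G.P. Paternain, \textit{Geodesic flows}, Birkh\"auser, Boston, 1999.

\bibitem{RSS} D. Repov\v s, A.B. Skopenkov and E.V. \v S\v cepin, \textit{$C^1$-homogeneous compacta in $\R^n$ are $C^1$-submanifolds of $\R^n$}, Proc. Amer. Math. Soc. 124 (1996), 1219--1226.

\bibitem{Sh} S. Shnider, \textit{The classification of real primitive infinite Lie algebras}, J. Differential Geometry 4 (1970), 81--89.

\bibitem{St} P. Stefan, \textit{Accessible sets, orbits, and foliations with singularities}, Proc. London Math. Soc. (3) 29 (1974), 699--713.

\bibitem{TF} J.-L. Thiffeault and M.D. Finn, \textit{Topology, braids and mixing in fluids}, Phil. Trans. R. Soc. A 364 (2006), 3251--3266.

\bibitem{ZG} P. Zgliczy\'nski and M. Gidea, \textit{Covering relations for multidimensional dynamical systems}, J. Differential Equations 202 (2004), 32--58.

\end{thebibliography}
\end{document}
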